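\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\epsilon}
\newcommand{\BE}{\mathrm{BE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\so}{\sigma^{\circ}}
\newcommand{\sd}{\sigma^{\dagger}}

\title{\textsc{Equilibrium selection and optimal rates for regularized Bayesian best response learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
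\maketitle

\begin{abstract}
\noindent Mukherjee and Roy proved that the regularized Bayesian best response (RBBR) dynamic converges to the regularized equilibrium of a smooth Bayesian negative semidefinite game, for a fixed noise level and a compact family of initial states. We sharpen this theorem in two ways, for Lipschitz games, arbitrary type spaces, nonsmooth regularizers and all initial states. With fixed noise, the distance to the regularized equilibrium is $O(e^{-t/2})$, and the exponent $1/2$ is optimal. With vanishing noise $\e(t)$ and any bounded regularizer, the state and its regularized best response converge in norm to one exact Bayesian equilibrium, the one that minimizes the regularizer, provided that $e^{t}\e(t)\to\infty$ and the schedule is regular. The growth condition is necessary for every nonincreasing schedule. Without regularity, arbitrarily slow schedules can make every trajectory fail to converge. When types revise at different rates, the slowest rate sets the threshold.

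\medskip
\noindent\textbf{Keywords}: Regularized Bayesian Best Response; Bayesian Negative Semidefinite Games; Vanishing Noise; Equilibrium Selection.

\medskip
\noindent\textbf{Mathematics Subject Classification}: 91A22, 91A26, 91A27, 47J20.
\end{abstract}

\tableofcontents

\section{Introduction}

In this paper, we determine how fast regularized Bayesian best response (RBBR) learning converges in negative semidefinite games, and how fast its noise can be removed if it is to settle on an exact equilibrium. The dynamic was introduced by \citet{MR25}. It describes a large population whose agents differ in type, and in which each type moves towards a best response to payoffs perturbed by a strongly convex regularizer.

Our starting point is their convergence theorem for Bayesian negative semidefinite games \citep[Theorem 6.1]{MR25}.\footnote{Their results are numbered here as in the arXiv version of February 2023.} It is proved for compactly supported types, continuously differentiable payoffs that are Lipschitz in the type, and steep differentiable regularizers. The initial strategy must be Lipschitz in the type and bounded away from the boundary of the simplex. No rate is given, and the limit is an equilibrium of the perturbed game only. To reach an equilibrium of the original game, the noise has to vanish during learning. Such games often have a continuum of equilibria, so it is then unclear whether the population converges at all, and if so, to which one.

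We keep their model, which goes back to \citet{ES05}, and allow the noise level to depend on time:
\[
\dot\sigma_t=\beta_{\e(t)}[\sigma_t]-\sigma_t .
\]
Here $\sigma_t$ assigns a mixed strategy to each type, and $\beta_\e$ is the regularized best response. Apart from negative semidefiniteness, we ask only that the game be Lipschitz in mean square.

Our results are the following.
\begin{enumerate}[(a)]
\item For constant $\e$, every solution approaches the regularized equilibrium at rate $O(e^{-t/2})$ (Theorem \ref{T:rate}). No larger exponent holds for all regularizers, even in Rock--Paper--Scissors with a single type (Theorem \ref{T:optimal}).
\item The main result is Theorem \ref{T:main}. Suppose that $\e(t)\downarrow0$ in a regular way and that $e^t\e(t)\to\infty$. Then $\sigma_t$ and $\beta_{\e(t)}[\sigma_t]$ both converge in norm to the Bayesian equilibrium that minimizes the regularizer, whenever that minimum is finite. For logit choice this is the equilibrium of maximum entropy. If $e^t\e(t)\not\to\infty$, both conclusions fail in one fixed game with four strategies, from almost every initial state.
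\item Regularity cannot be omitted: halving the noise at sufficiently rare times destroys convergence from every initial state (Proposition \ref{P:halving}).
\item For bounded regularizers, convergence persists when each type has its own revision rate (Theorem \ref{T:speeds}).
\end{enumerate}

Two obstacles have to be overcome in (b). The state space is not norm compact, so limit set arguments are unavailable. Moreover, a change in the noise level enters the usual Lyapunov function through a term with no definite sign. For exponential schedules this term is of order $\e(t)$, which is exactly the order at which the regularizer distinguishes between equilibria. We therefore keep the term instead of estimating it. After integration it gives a weighted time average of the regularizer along the best responses, which we bound from below by Jensen's inequality and weak lower semicontinuity. Strong convexity then yields convergence in norm.

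The closest earlier work besides \citet{MR25} is \citet{HLMS22}, on homogeneous populations. For smooth monotone games they prove convergence under fixed regularization (their Theorem 4.2), and convergence of the state to the \emph{set} of equilibria under vanishing regularization (their Section 4.3). Theorem \ref{T:main} gives a single identified limit, convergence of the best responses, and a matching necessary condition. To our knowledge, it and Theorem \ref{T:optimal} are new even for one type. Vanishing regularization of fictitious play is due to \citet{BF13}, who study consistency. \citet{Z18} treats other dynamics in heterogeneous populations, and \citet{MR24} treat a continuum of strategies.

Several of our tools are borrowed. The Lyapunov function is a variant of the one of \citet{HS07}. Exponential decay of such gap functions is known in other settings \citep{HSo06,LMS23}, and Theorem \ref{T:rate} adapts that argument. The convergence of regularized solutions of a monotone problem to a distinguished solution goes back to \citet{B66}. For the flow $-\dot u\in Au+\e(t)u$ with $A$ maximal monotone, \citet{CPS08} prove strong convergence to the least-norm zero of $A$ when $\e\to0$ is nonintegrable and of bounded variation. They give a counterexample with unbounded variation, and \citet{BN24} give rates. Our question is modelled on theirs, but the answer differs, since for RBBR learning even a slow monotone schedule can fail. Finally, in linear games the logit dynamic with $\e(t)=e^{-t}$ is a time average of the replicator dynamic \citep{HSV09}. Our necessity proof extends the volume argument familiar from that borderline case; see \citet{MPP18}.

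Sections \ref{S:prelim} and \ref{S:reg} set up the model, and Section \ref{S:fund} records its basic properties. Section \ref{S:fixed} treats fixed noise, Section \ref{S:vanish} vanishing noise, and Section \ref{S:speeds} type-dependent revision rates. All proofs are in the Appendix.

\section{Preliminaries}\label{S:prelim}

\subsection{Basic notations}
We write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm, $\Delta$ for the probability simplex in $\R^n$, $\Delta^\circ$ for its relative interior, and $\R^n_0:=\{x:\sum_ix_i=0\}$. Given a probability space $(\Omega,\xi)$, the Hilbert space $\mathbb H:=L^2(\Omega,\xi;\R^n)$ has inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$.

\subsection{Model}
The \textbf{type space} is an arbitrary probability space $(\Omega,\xi)$. A \textbf{Bayesian strategy} is a measurable map $\sigma:\Omega\to\Delta$, defined up to null sets. The set $\Sigma$ of Bayesian strategies is a closed convex subset of $\mathbb H$ of diameter at most $\sqrt2$, so it is weakly sequentially compact. On $\Sigma$, the norm $\|\cdot\|$ dominates the $L^1$ norm used by \citet{MR25} and induces the same topology.

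\begin{definition}
A \textbf{Bayesian population game} is a map $\G:\Sigma\to\mathbb H$, where $\G(\sigma)(\omega)$ is the payoff vector of type $\omega$. It is \textbf{Lipschitz} if $\|\G(\sigma)-\G(\rho)\|\le\kappa\|\sigma-\rho\|$ for some $\kappa$ and all $\sigma,\rho\in\Sigma$. It is \textbf{Bayesian negative semidefinite} if
\begin{equation}\label{E:nsd}
\ip{\G(\sigma)-\G(\rho)}{\sigma-\rho}\le0\qquad\text{for all }\sigma,\rho\in\Sigma .
\end{equation}
\end{definition}

\emph{All games in this paper are Lipschitz and Bayesian negative semidefinite.} The payoff range
\[
K:=\sup\{\ip{\G(\sigma)}{\rho-\rho'}:\sigma,\rho,\rho'\in\Sigma\}
\]
is then finite. \citet{MR25} construct solutions for \textbf{strongly Lipschitz} games, those with $\|\G(\sigma)-\G(\rho)\|_{L^\infty}\le\kappa\|\sigma-\rho\|_{L^1}$. That condition implies our Lipschitz condition.

A strategy $\sigma$ is a \textbf{Bayesian equilibrium} if almost every type plays a best response. Equivalently, $\Gamma(\sigma)=0$, where
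\[
\Gamma(\sigma):=\max_{\rho\in\Sigma}\ip{\G(\sigma)}{\rho-\sigma}
\]
is the average gain from deviating. We write $\BE$ for the set of Bayesian equilibria. When there is a single type, we identify $\Sigma$ with $\Delta$.

\begin{example}[\textbf{Rock--Paper--Scissors with an outside option}]\label{Ex:game}
Take one type and $n=4$, and write $\hat x:=(x_1,x_2,x_3)$. For $a\in(0,\infty)^3$ let
\[
\G_a(x):=(a\times\hat x,\,0),
\]
where $\times$ is the cross product. For $a=(1,1,1)$ the first three strategies form the standard Rock--Paper--Scissors game. The payoff matrix is skew-symmetric, so \eqref{E:nsd} holds, and $x$ is an equilibrium exactly when no payoff is positive. Since $a\cdot(a\times\hat x)=0$, this means that $a\times\hat x=0$. Thus $\BE$ is the segment of states for which $\hat x$ is a multiple of $a$.
\end{example}

\section{Regularization of Bayesian best response}\label{S:reg}

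\begin{definition}
A \textbf{regularizer} is a lower semicontinuous function $\vv:\Delta\to\R\cup\{\infty\}$ that is finite on $\Delta^\circ$ and such that $\vv-\frac\gamma2|\cdot|^2$ is convex on $\Delta$ for some $\gamma>0$.\footnote{\citet{MR25} state strong convexity on $\Delta^\circ$. We state it on $\Delta$, which guarantees the uniqueness of the regularized best response that both papers use.}
\end{definition}

Adding a constant, we always assume that $\min\vv=0$. Put $V(\sigma):=\int_\Omega\vv(\sigma(\omega))\,\xi(d\omega)\in[0,\infty]$. The \textbf{regularized Bayesian best response} at noise level $\e>0$ is
\[
\beta_\e[\sigma](\omega):=\arg\max_{y\in\Delta}\big\{y\cdot\G(\sigma)(\omega)-\e\vv(y)\big\},
\]
and its fixed points are the \textbf{regularized Bayesian equilibria}.

\begin{example}[\textbf{Three entropies}]\label{Ex:entropies}
Up to a constant, the Shannon--Gibbs, Tsallis and Burg entropies have the form $\vv(x)=\sum_i\theta(x_i)$, where $\theta(s)$ is respectively
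\[
s\log s,\qquad \frac{s-s^q}{q(1-q)}\quad(0<q<1),\qquad -\log s .
\]
The first two are bounded. In all three cases $\theta''\ge1$ on $(0,1]$, $\theta'$ is strictly concave, and $\theta'(0+)=-\infty$.
\end{example}

\begin{definition}
A \textbf{noise schedule} is a nonincreasing $C^1$ function $\e:[0,\infty)\to(0,\infty)$. It is \textbf{vanishing} if $\e(t)\to0$. The associated \textbf{RBBR learning dynamic} is
\begin{equation}\label{E:dyn}
\dot\sigma_t=b_t-\sigma_t,\qquad b_t:=\beta_{\e(t)}[\sigma_t].
\end{equation}
\end{definition}

Constant schedules give the dynamic of \citet{MR25}. The strategy $b_t$ describes the choices of the agents who revise at time $t$. If $b_t$ converges, then $\sigma_t$ converges to the same limit.

\section{Fundamental properties of the dynamic}\label{S:fund}

The two results of this section follow from classical arguments. We include proofs because no compactness of types or weak continuity of the game is assumed.

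\begin{proposition}\label{P:solutions}
For every noise schedule and every $\sigma_0\in\Sigma$, the dynamic \eqref{E:dyn} has a unique solution in $\Sigma$. It is defined for all $t\ge0$ and is $C^1$ as a curve in $\mathbb H$.
\end{proposition}
\begin{proof} See Appendix \ref{A:solutions}. \end{proof}

\begin{proposition}\label{P:statics}
\begin{enumerate}[(i)]
\item For every $\e>0$ there is exactly one regularized Bayesian equilibrium $\so_\e$.
\item The set $\BE$ is nonempty, closed and convex.
\item If $V$ is finite at some point of $\BE$, then $V$ has a unique minimizer $\sd$ on $\BE$, and $\|\so_\e-\sd\|\to0$ as $\e\to0$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix \ref{A:statics}. \end{proof}

We call $\sd$ the \textbf{selected equilibrium}. The hypothesis of (iii) holds in every game when $\vv$ is bounded.

\section{Convergence under fixed noise}\label{S:fixed}

We first extend the convergence theorem of \citet{MR25} to the whole state space, with a rate that does not involve the Lipschitz constant of the game.

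\begin{theorem}\label{T:rate}
Let the noise level $\e>0$ be constant. For every regularizer, every $\sigma_0\in\Sigma$ and all $t\ge0$,
\[
\|b_t-\so_\e\|^2\le\frac{4K}{\e\gamma}\,e^{-t},\qquad
\|\sigma_t-\so_\e\|^2\le\Big(2+\frac{4K}{\e\gamma}\Big)e^{-t}.
\]
If $\G$ is strongly Lipschitz, then also $\|\sigma_t-\so_\e\|_{L^\infty}=O(e^{-t/2})$.
\end{theorem}
\begin{proof} See Appendix \ref{A:rate}. \end{proof}

When payoffs are constant, the distance decays like $e^{-t}$. One might suspect that the factor $1/2$ is lost in passing from a Lyapunov function to a distance. The next theorem shows that it is a property of the dynamic.

\begin{theorem}\label{T:optimal}
Consider the standard Rock--Paper--Scissors game with one type and a constant noise level. For every $\lambda\in(\frac12,1)$ there are a continuous regularizer $\vv:\Delta\to\R$ and a solution of \eqref{E:dyn} such that $|\sigma_t-\so_\e|=\frac13e^{-\lambda t}$ for all $t\ge0$.
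\end{theorem}
\begin{proof} See Appendix \ref{A:optimal}. \end{proof}

\section{Convergence under vanishing noise}\label{S:vanish}

We now let the noise tend to zero. The following condition limits the oscillation of a schedule and places no restriction on its speed.

\begin{definition}
A vanishing schedule is \textbf{regular} if there is an eventually monotone function $h$ such that $\e(t)+\dot\e(t)=(1+o(1))\,h(t)$ as $t\to\infty$.
\end{definition}

A vanishing schedule is regular whenever $-\dot\e/\e$ tends to a finite limit $c\neq1$, since one can take $h=(1-c)\e$. This covers $1/\log(2+t)$ and $(1+t)^{-p}$ for $p>0$. The schedules $e^{-ct}$ for all $c>0$, $e^{-t}(1+t)^p$ for $p\le1$, $e^{-t}\log(e+t)$ and $e^{-t^2}$ are regular with $h=\e+\dot\e$. We can now state the main theorem.

\begin{theorem}\label{T:main}
Let $\e$ be a vanishing schedule.
\begin{enumerate}[(i)]
\item Suppose that $\e$ is regular and $e^t\e(t)\to\infty$. Consider any game and any regularizer such that $V$ is finite at some point of $\BE$. Then, from every $\sigma_0\in\Sigma$,
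\[
\|\sigma_t-\sd\|\to0\qquad\text{and}\qquad\|b_t-\sd\|\to0 .
\]
If $\vv$ is bounded, then moreover $\Gamma(\sigma_t)\le(\sup\vv+o(1))\,\e(t)$.
\item Suppose that $e^t\e(t)\not\to\infty$, with $\e$ not necessarily regular. Consider the game $\G_{(1,1,1)}$ of Example \ref{Ex:game} and any of the entropies of Example \ref{Ex:entropies}. Then $\sd=(\frac14,\frac14,\frac14,\frac14)$. For Lebesgue almost every $\sigma_0\in\Delta$, the state $\sigma_t$ does not converge to $\sd$, and $b_t$ has no limit.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendices \ref{A:suff} and \ref{A:nec}. \end{proof}

The two parts together give an exact criterion.

\begin{corollary}
Let $\vv$ be the Shannon--Gibbs entropy or a Tsallis entropy. For a regular vanishing schedule, the following are equivalent:
\begin{enumerate}[(a)]
\item $e^t\e(t)\to\infty$;
\item in every game, every solution converges to the selected equilibrium;
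\item in every game, $b_t$ converges along every solution.
\end{enumerate}
\end{corollary}

In particular, $\e(t)=e^{-ct}$ has these properties exactly when $c<1$. The schedule $e^{-t}\log(e+t)$ has them too, and gives $\Gamma(\sigma_t)=O(e^{-t}\log t)$. Selection therefore costs almost nothing relative to the bound $O(e^{-t})$ known for the unregularized best response dynamic \citep[Section 4.1]{HLMS22}.

We do not characterize the irregular schedules for which the conclusion of part (i) holds. The next result shows that no assumption of slowness can replace regularity.

\begin{proposition}\label{P:halving}
Consider the game $\G_{(2,1,1)}$ with the Shannon--Gibbs entropy. For every vanishing schedule $\eta$, there is a $C^\infty$ vanishing schedule $\e\ge\eta$ under which no solution of \eqref{E:dyn} converges.
\end{proposition}
\begin{proof} See Appendix \ref{A:halving}. \end{proof}

\section{Convergence under heterogeneous revision rates}\label{S:speeds}

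Types may also differ in how often they revise. For best response dynamics in other classes of games, unequal rates can destroy convergence \citep{G26}. Let $r:\Omega\to[1,\infty)$ be bounded and measurable, where the lower bound $1$ fixes the unit of time. Consider
\begin{equation}\label{E:speeds}
\dot\sigma_t(\omega)=r(\omega)\big(b_t(\omega)-\sigma_t(\omega)\big),\qquad b_t=\beta_{\e(t)}[\sigma_t].
\end{equation}

\begin{theorem}\label{T:speeds}
Let $\vv$ be bounded. From every $\sigma_0\in\Sigma$, the dynamic \eqref{E:speeds} has a unique solution in $\Sigma$, and the following hold.
\begin{enumerate}[(i)]
\item If $\e$ is constant, then $\|\sigma_t-\so_\e\|=O(e^{-t/2})$.
\item If $\e$ is a regular vanishing schedule with $e^t\e(t)\to\infty$, then $\sigma_t$ and $b_t$ converge in norm to $\sd$.
\end{enumerate}
If $\xi(r=1)>0$, then for every vanishing schedule with $e^t\e(t)\not\to\infty$ the conclusion of (ii) fails in some game with the Shannon--Gibbs entropy.
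\end{theorem}
\begin{proof} See Appendix \ref{A:speeds}. \end{proof}

\appendix
\section{Appendix}

\subsection{Preliminaries from convex analysis}

Extend $V$ by $+\infty$ outside $\Sigma$. It is proper and $\gamma$-strongly convex. It is lower semicontinuous by Fatou's lemma, and hence weakly lower semicontinuous. For $z\in\mathbb H$ put
\[
V^*(z):=\max_{\rho\in\Sigma}\{\ip z\rho-V(\rho)\},
\]
and let $Q(z)$ be the maximizer. The maximization can be done type by type, so $\beta_\e[\sigma]=Q(\G(\sigma)/\e)$. We use the following standard consequences of strong convexity \citep{BC17}: $V^*$ is Fr\'echet differentiable with gradient $Q$, the map $Q$ is $\gamma^{-1}$-Lipschitz, and
\begin{equation}\label{E:strong}
V^*(z)\ge\ip z\rho-V(\rho)+\tfrac\gamma2\|\rho-Q(z)\|^2\qquad\text{for all }\rho\in\Sigma .
\end{equation}
In particular, $V(Q(z))=\ip z{Q(z)}-V^*(z)$ is finite and continuous in $z$. Since $V\ge0$, we also have
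\begin{equation}\label{E:approx}
\ip{\G(\sigma)}{\rho-\beta_\e[\sigma]}\le\e V(\rho)\qquad\text{for all }\sigma,\rho\in\Sigma .
\end{equation}
The next lemma is Minty's classical argument.

\begin{lemma}\label{L:minty}
\begin{enumerate}[(i)]
\item A strategy $\sigma$ lies in $\BE$ if and only if $\ip{\G(\rho)}{\rho-\sigma}\le0$ for all $\rho\in\Sigma$.
\item Suppose that $\sigma_k\to\sigma$ weakly in $\Sigma$, and that $\limsup_k\ip{\G(\sigma_k)}{\rho-\sigma_k}\le0$ whenever $V(\rho)<\infty$. Then $\sigma\in\BE$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Necessity follows from \eqref{E:nsd}. For sufficiency, apply the inequality to $\sigma+s(\rho-\sigma)$, divide by $s$, and let $s\downarrow0$.

(ii) By \eqref{E:nsd}, $\ip{\G(\rho)}{\rho-\sigma_k}\le\ip{\G(\sigma_k)}{\rho-\sigma_k}$. Hence $\ip{\G(\rho)}{\rho-\sigma}\le0$ whenever $V(\rho)<\infty$. Such $\rho$ are dense in $\Sigma$: any mixture with positive weight on the uniform strategy takes values in a compact subset of $\Delta^\circ$, on which $\vv$ is bounded. Now use the continuity of $\G$ and (i).
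\end{proof}

\subsection{Proof of Proposition \ref{P:solutions}}\label{A:solutions}

For continuous curves in $\Sigma$, equation \eqref{E:dyn} is equivalent to
\begin{equation}\label{E:integral}
\sigma_t=e^{-t}\sigma_0+\int_0^te^{s-t}\,b_s\,ds ,
\end{equation}
whether the derivative is taken in $\mathbb H$ or in $L^1$. The right side is an average of elements of $\Sigma$, so it defines a map from $C([0,T];\Sigma)$ to itself. For $s\le T$, the map $\beta_{\e(s)}$ is Lipschitz with constant $L:=\kappa/(\gamma\e(T))$. Our map is therefore a contraction, with factor $L/(L+1)$, in the complete metric $\sup_{t\le T}e^{-Lt}\|\sigma_t-\rho_t\|$. As $T$ is arbitrary, there is a unique global solution. It is $C^1$ because $b_t$ is continuous. \qed

\subsection{Proof of Proposition \ref{P:statics}}\label{A:statics}

(i) We use the contraction argument of \citet{LS67}. For $s>0$, let $P(u)$ be the minimizer of $s\e V(\rho)+\frac12\|\rho-u\|^2$. The map $P$ is $(1+s\e\gamma)^{-1}$-Lipschitz. By \eqref{E:nsd}, the map $\sigma\mapsto P(\sigma+s\G(\sigma))$ on $\Sigma$ has Lipschitz constant at most $\sqrt{1+s^2\kappa^2}/(1+s\e\gamma)$, which is less than $1$ for small $s$. Its fixed points are the solutions of $\G(\sigma)\in\e\,\partial V(\sigma)$, that is, of $\sigma=\beta_\e[\sigma]$.

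(ii) The set $\BE$ is closed and convex by Lemma \ref{L:minty}(i). By \eqref{E:approx} and Lemma \ref{L:minty}(ii), it contains every weak limit point of $\so_\e$ as $\e\to0$, so it is nonempty.

(iii) The minimizer exists by weak compactness and is unique by strong convexity. Taking $z=\G(\so_\e)/\e$ and $\rho=\sd$ in \eqref{E:strong}, and then using Lemma \ref{L:minty}(i), we obtain
\[
\tfrac\gamma2\|\so_\e-\sd\|^2\le V(\sd)-V(\so_\e)+\e^{-1}\ip{\G(\so_\e)}{\so_\e-\sd}\le V(\sd)-V(\so_\e).
\]
All weak limit points of $\so_\e$ lie in $\BE$, so $\liminf_{\e\to0}V(\so_\e)\ge V(\sd)$. The claim follows. \qed

\subsection{An energy inequality}

Along a solution of \eqref{E:dyn}, write $g_t:=\G(\sigma_t)$ and $m(t):=e^t\e(t)$, so that $\dot m=e^t(\e+\dot\e)$. Define
\[
\Phi(t):=\e(t)V^*\big(g_t/\e(t)\big)-\ip{g_t}{\sigma_t}=\ip{g_t}{b_t-\sigma_t}-\e(t)V(b_t).
\]
This is the usual Lyapunov function without the term $\e V(\sigma_t)$, which may be infinite or nondifferentiable. By \eqref{E:strong},
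\begin{equation}\label{E:lower}
\Phi(t)\ge\ip{g_t}{\rho-\sigma_t}-\e(t)V(\rho)+\tfrac{\gamma\e(t)}2\|b_t-\rho\|^2\qquad\text{for all }\rho\in\Sigma .
\end{equation}

\begin{lemma}\label{L:energy}
For every noise schedule and every $T\ge0$,
\[
e^T\Phi(T)+\int_0^T\dot m(t)\,V(b_t)\,dt\le K .
\]
\end{lemma}
\begin{proof}
The curve $g_t$ is Lipschitz with values in a Hilbert space, so it is differentiable almost everywhere. Apply \eqref{E:nsd} to $\sigma_{t+s}$ and $\sigma_t$, divide by $s^2$, and let $s\to0$. This gives $\ip{\dot g_t}{\dot\sigma_t}\le0$ almost everywhere. The function $\Phi$ is locally Lipschitz, and by the chain rule, almost everywhere,
\begin{align*}
\dot\Phi&=\dot\e\,\big(V^*(g/\e)-\ip{g/\e}{b}\big)+\ip{\dot g}{b-\sigma}-\ip g{\dot\sigma}\\
&=-\dot\e\,V(b)+\ip{\dot g}{\dot\sigma}-\Phi-\e V(b).
\end{align*}
Thus $\frac d{dt}(e^t\Phi)\le-\dot m\,V(b)$. Integrate, and note that $\Phi(0)\le K$.
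\end{proof}

\subsection{Proof of Theorem \ref{T:rate}}\label{A:rate}

Write $\so:=\so_\e$ and $g^\circ:=\G(\so)$. By \eqref{E:lower} with $\rho=\so$ and by \eqref{E:nsd},
\[
\Phi(T)\ge\ip{g^\circ}{\so-\sigma_T}-\e V(\so)+\tfrac{\gamma\e}2\|b_T-\so\|^2 .
\]
By \eqref{E:strong} with $z=g^\circ/\e$ and $\rho=b_t$,
\[
\e V(b_t)\ge\e V(\so)+\ip{g^\circ}{b_t-\so}+\tfrac{\gamma\e}2\|b_t-\so\|^2 .
\]
Insert both bounds in Lemma \ref{L:energy}, where now $\dot m=\e e^t$. By \eqref{E:integral},
\[
\int_0^Te^t(b_t-\so)\,dt=e^T(\sigma_T-\so)-(\sigma_0-\so),
\]
so the terms containing $\sigma_T$ cancel, as do the terms $e^T\e V(\so)$. What remains is
\[
\frac{\gamma\e}2\Big(e^T\|b_T-\so\|^2+\int_0^Te^t\|b_t-\so\|^2dt\Big)\le K+\e V(\so)+\ip{g^\circ}{\sigma_0-\so}.
\]
Let $p\in\Sigma$ satisfy $V(p)=0$. Optimality of $\so$ gives $\e V(\so)\le\ip{g^\circ}{\so-p}$, so the right side is at most $K+\ip{g^\circ}{\sigma_0-p}\le2K$. This proves the first bound. The second follows from \eqref{E:integral} and Jensen's inequality:
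\[
\|\sigma_T-\so\|^2\le e^{-T}\Big(\|\sigma_0-\so\|^2+\int_0^Te^t\|b_t-\so\|^2dt\Big)\le e^{-T}\Big(2+\frac{4K}{\e\gamma}\Big).
\]
If $\G$ is strongly Lipschitz, the type-by-type Lipschitz property of $Q$ gives $\|b_t-\so\|_{L^\infty}\le\frac\kappa{\e\gamma}\|\sigma_t-\so\|$. The last claim then follows from \eqref{E:integral}. \qed

\subsection{Proof of Theorem \ref{T:optimal}}\label{A:optimal}

We prescribe a slow spiral and construct a regularizer for which it is a solution. Rescaling $\vv$, we may take $\e=1$.

The payoff vector is $Ax=(1,1,1)\times x$. Let $u$ be the barycenter of $\Delta$, so that $Au=0$. Identify $\R^3_0$ isometrically with $\mathbb C$ in such a way that $A$ acts as multiplication by $i\sqrt3$. Set
\[
\mu:=1-\lambda,\qquad c:=1-\frac1{2\lambda},\qquad\nu:=c\lambda^2 .
\]
All three numbers lie in $(0,\frac12)$. The positivity of $c$ is where $\lambda>\frac12$ is essential. For $t\ge0$ define
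\[
x_t:=\tfrac13e^{(-\lambda+i\nu)t},\quad y_t:=x_t+\dot x_t=(\mu+i\nu)x_t,\quad z_t:=i\sqrt3\,x_t,\quad w_t:=\tfrac{\sqrt3}9\,\nu c\,e^{-2\lambda t}.
\]
Both $u+x_t$ and $u+y_t$ lie in $\Delta$, whose inradius is $1/\sqrt6>1/3$. We claim that, with $\gamma:=\nu c/2$,
\begin{equation}\label{E:interp}
w_s-w_t-z_t\cdot(y_s-y_t)\ge\tfrac\gamma2|y_s-y_t|^2\qquad\text{for all }s,t\ge0 .
\end{equation}

Put $\tau:=s-t\in\R$ and $E:=\frac19e^{-\lambda(s+t)}$, and let
\[
L(\tau):=ce^{-\lambda\tau}+(1-c)e^{\lambda\tau},\qquad R(\tau):=\cos\nu\tau+\frac\mu\nu\sin\nu\tau .
\]
Then $z_t\cdot y_s=\operatorname{Re}(\bar z_ty_s)=\sqrt3\,\nu E\,R(\tau)$, and the left side of \eqref{E:interp} equals $\sqrt3\,\nu E\,(L(\tau)-R(\tau))$. We have $L(0)=R(0)=1$ and $L'(0)=R'(0)=\mu$. Moreover,
\[
L''=\lambda^2L\ge2c\lambda^2\cosh\lambda\tau,\qquad|R''|\le\nu^2+\mu\nu\le\nu=c\lambda^2 .
\]
Hence $(L-R)''\ge c\lambda^2\cosh\lambda\tau$, and so $L(\tau)-R(\tau)\ge c(\cosh\lambda\tau-1)$ for all real $\tau$. On the other hand, $1-\cos\nu\tau\le\nu^2\tau^2/2\le\cosh\lambda\tau-1$, so
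\[
|y_s-y_t|^2=2(\mu^2+\nu^2)E\,(\cosh\lambda\tau-\cos\nu\tau)\le4E\,(\cosh\lambda\tau-1).
\]
Since $2\gamma\le\sqrt3\,\nu c$, this proves \eqref{E:interp}.

For $u+\zeta\in\Delta$ define
\[
\vv(u+\zeta):=\sup_{t\ge0}\Big\{w_t+z_t\cdot(\zeta-y_t)+\tfrac\gamma2|\zeta-y_t|^2\Big\}.
\]
This is $\frac\gamma2|\zeta|^2$ plus a supremum of affine functions with bounded coefficients, so it is a continuous regularizer. Normalizing its minimum does not affect the dynamic. By \eqref{E:interp}, $\vv(u+y_t)=w_t$, and therefore
\[
\vv(u+\zeta)\ge\vv(u+y_t)+z_t\cdot(\zeta-y_t)\qquad\text{whenever }u+\zeta\in\Delta .
\]
Thus $u+y_t$ is the regularized best response to the payoff vector $z_t=A(u+x_t)$, and $\sigma_t:=u+x_t$ solves \eqref{E:dyn}. Its limit $u$ equals $\so_\e$ by Theorem \ref{T:rate}, and $|\sigma_t-u|=\frac13e^{-\lambda t}$. \qed

\subsection{Proof of Theorem \ref{T:main}(i)}\label{A:suff}

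Regularity of the schedule is used only in the following lemma.

\begin{lemma}\label{L:weights}
Let $\e$ be a regular vanishing schedule with $m(t)\to\infty$. Then $\dot m>0$ eventually. Moreover, if $f:[0,\infty)\to\R$ is continuous and bounded below, and $\ell\in\R$, then
\[
\liminf_{T\to\infty}e^{-T}\int_0^Te^tf(t)\,dt\ge\ell\quad\Longrightarrow\quad\liminf_{T\to\infty}\frac1{m(T)}\int_0^T\dot m(t)f(t)\,dt\ge\ell .
\]
\end{lemma}
\begin{proof}
Being eventually monotone, $h$ is eventually positive or eventually nonpositive. In the second case $m$ would be bounded, so $h$ and $\dot m$ are eventually positive. For large $t$ we have $0<h\le2(\e+\dot\e)\le2\e$, and $\e\to0$. Hence $h$ is eventually nonincreasing.

Adding a constant to $f$ and $\ell$, we may assume that $f\ge0$. The conclusion is then immediate if $\ell\le0$. Otherwise, fix $c\in(0,\ell)$ and $\delta\in(0,1)$. The function $I(T):=\int_0^Te^t(f(t)-c)\,dt$ tends to $+\infty$, so it is bounded below. Choose $t_0$ such that, on $[t_0,\infty)$, the function $h$ is positive and nonincreasing and
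\[
(1-\delta)e^th\le\dot m\le(1+\delta)e^th .
\]
By the second mean value theorem for integrals, for each $T>t_0$ there is $s\in[t_0,T]$ with
\[
\int_{t_0}^Th(t)e^t(f(t)-c)\,dt=h(t_0)\big(I(s)-I(t_0)\big)\ge-C,
\]
where $C\ge0$ does not depend on $T$. Consequently
\[
\int_{t_0}^T\dot mf\,dt\ge(1-\delta)\int_{t_0}^The^tf\,dt\ge(1-\delta)c\int_{t_0}^The^t\,dt-C\ge\frac{1-\delta}{1+\delta}\,c\,\big(m(T)-m(t_0)\big)-C .
\]
Divide by $m(T)$ and let $T\to\infty$. Then let $\delta\downarrow0$ and $c\uparrow\ell$.
\end{proof}

We now prove part (i) in three steps.

\emph{Step 1: weak limit points are equilibria.} The continuous function $\dot m(t)V(b_t)$ is eventually nonnegative. Lemma \ref{L:energy} therefore gives $\Phi(T)\le Ce^{-T}$ for some constant $C$. By \eqref{E:lower},
\[
\ip{g_T}{\rho-\sigma_T}\le Ce^{-T}+\e(T)V(\rho)\qquad\text{for all }\rho\in\Sigma .
\]
Since $e^{-T}=o(\e(T))$, this proves the bound on $\Gamma$ for bounded $\vv$. In general, Lemma \ref{L:minty}(ii) shows that every weak limit point of $\sigma_T$ as $T\to\infty$ lies in $\BE$.

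\emph{Step 2: a lower bound on the average regularizer.} Let
\[
\bar b_T:=\frac1{e^T-1}\int_0^Te^tb_t\,dt\in\Sigma .
\]
By \eqref{E:integral}, $\|\bar b_T-\sigma_T\|\le\sqrt2e^{-T}$. Every weak limit point of $\bar b_T$ thus lies in $\BE$. Weak compactness of $\Sigma$ and weak lower semicontinuity of $V$ give $\liminf_TV(\bar b_T)\ge V(\sd)$. By Jensen's inequality,
\[
e^{-T}\int_0^Te^tV(b_t)\,dt\ge(1-e^{-T})V(\bar b_T).
\]
Lemma \ref{L:weights}, applied to $f(t)=V(b_t)$, now yields
\begin{equation}\label{E:average}
\liminf_{T\to\infty}\frac1{m(T)}\int_0^T\dot m(t)V(b_t)\,dt\ge V(\sd).
\end{equation}

\emph{Step 3: convergence in norm.} By Lemma \ref{L:minty}(i), $\ip{g_T}{\sd-\sigma_T}\ge0$. Take $\rho=\sd$ in \eqref{E:lower}, insert the result in Lemma \ref{L:energy}, and divide by $m(T)$:
\[
\frac\gamma2\|b_T-\sd\|^2\le\frac K{m(T)}+V(\sd)-\frac1{m(T)}\int_0^T\dot m(t)V(b_t)\,dt .
\]
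By \eqref{E:average} and $m(T)\to\infty$, the right side has upper limit at most $0$. Hence $b_T\to\sd$, and \eqref{E:integral} gives $\sigma_T\to\sd$. \qed

\subsection{Proof of Theorem \ref{T:main}(ii)}\label{A:nec}

Write $A\hat x=(1,1,1)\times\hat x$. The uniform state is an equilibrium and minimizes $\vv$ on all of $\Delta$, so it equals $\sd$.

\emph{Step 1: nonzero payoffs depress the outside option.} For $z\in\R^3_0$ put $y=y(z):=Q(z,0)$. Since $\theta'(0+)=-\infty$, the point $y$ is interior. It is determined by
\[
\theta'(y_i)-\theta'(y_4)=z_i,\qquad i=1,2,3 .
\]
Summing these equations and using the concavity of $\theta'$, we find
\begin{equation}\label{E:mean}
\theta'(y_4)=\frac13\sum_{i=1}^3\theta'(y_i)\le\theta'\Big(\frac{1-y_4}3\Big).
\end{equation}
Hence $y_4\le\frac14$. Equality forces $y_1=y_2=y_3$ by strict concavity, and so $z=0$. More precisely,
\begin{equation}\label{E:bias}
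\sup_{|z|\ge\delta}y_4(z)<\tfrac14\qquad\text{for every }\delta>0 .
\end{equation}
Indeed, suppose that $y_4(z^k)\to\frac14$. The three numbers $\theta'(y_i(z^k))$ are bounded above by $\theta'(1)$, and their sum is bounded by \eqref{E:mean}. They are therefore bounded, and so is $z^k$. Every limit point $z$ satisfies $y_4(z)=\frac14$, whence $z^k\to0$.

\emph{Step 2: a volume estimate.} Along a solution, let $w_t:=A\hat\sigma_t\in\R^3_0$ and $z_t:=w_t/\e(t)$. Then $b_t=y(z_t)$, and $w$ solves the planar equation
\[
\dot w=A\,\hat y\big(w/\e(t)\big)-w .
\]
The map $Q$ is $C^1$ by the implicit function theorem, and its Jacobian is symmetric because $Q$ is a gradient. Let $P$ be the upper left $3\times3$ block of this Jacobian. The range of $AP$ lies in $\R^3_0$, so its trace on $\R^3_0$ equals $\operatorname{tr}(AP)$. This is zero because $A$ is skew-symmetric. The planar vector field thus has divergence $-2$.

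By Liouville's formula, the diffeomorphism $w_0\mapsto z_t$ multiplies areas by $e^{-2t}\e(t)^{-2}=m(t)^{-2}$. The affine map $\sigma_0\mapsto w_0$ has rank two, and $\Delta$ is bounded. Hence there is an absolute constant $C$ such that
\begin{equation}\label{E:volume}
\operatorname{Leb}\{\sigma_0\in\Delta:|z_t|\le\delta\}\le C\delta^2m(t)^2\qquad\text{for all }t\ge0,\ \delta>0 .
\end{equation}

\emph{Step 3: the state does not converge to $\sd$.} By hypothesis, there are $M<\infty$ and $t_k\to\infty$ with $m(t_k)\le M$. Since $\e$ is nonincreasing, $m\le eM$ on $[t_k,t_k+1]$. Fix $\delta>0$, and let $f_k(\sigma_0)$ be the measure of the set of $t\in[t_k,t_k+1]$ with $|z_t|\le\delta$.

Let $N$ be the Borel set of initial states for which $\sigma_t\to\sd$. By \eqref{E:integral},
\[
\int_0^1e^{s-1}\big(\tfrac14-y_4(z_{t_k+s})\big)ds=\big(\tfrac14-\sigma_{t_k+1,4}\big)-e^{-1}\big(\tfrac14-\sigma_{t_k,4}\big).
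\]
On $N$ the right side tends to $0$. The integrand is nonnegative, so \eqref{E:bias} implies that $f_k\to1$ on $N$. Fatou's lemma, Fubini's theorem and \eqref{E:volume} give
\[
\operatorname{Leb}(N)\le\liminf_k\int_\Delta f_k\,d\sigma_0\le C\delta^2(eM)^2 .
\]
As $\delta$ is arbitrary, $N$ is a null set.

\emph{Step 4: the best response has no limit.} Suppose that $b_t\to p$. Then $\sigma_t\to p$, and $p\in\BE$ by \eqref{E:approx} and Lemma \ref{L:minty}(ii). Thus $p_1=p_2=p_3$. By the equality in \eqref{E:mean}, the fourth coordinate of $b_t$ lies between the smallest and the largest of the other three. Hence $p=\sd$, and so $\sigma_0\in N$. \qed

\subsection{Proof of Proposition \ref{P:halving}}\label{A:halving}

Let $a=(2,1,1)$ and $\e_k:=2^{-k}\eta(0)$. We define times $0=s_0<t_0<s_1<t_1<\cdots$ inductively. The schedule equals $\e_k$ on $[s_k,t_k]$ and decreases smoothly to $\e_{k+1}$ on $[t_k,s_{k+1}]$, where $s_{k+1}:=t_k+4^{-k}$. We choose $t_k\ge s_k+1$ so large that $\eta(t_k)\le\e_{k+1}$ and that $|\sigma_{t_k}-\so_{\e_k}|\le4^{-k}$ for every solution. Theorem \ref{T:rate} makes this possible. Then $\e\ge\eta$, and since $|\dot\sigma|\le\sqrt2$, every solution satisfies
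\begin{equation}\label{E:after}
|\sigma_{s_{k+1}}-\so_{\e_k}|\le3\cdot4^{-k}=o(\e_k).
\end{equation}
By Proposition \ref{P:statics}(iii), $\sigma_{s_k}\to\sd$.

The point $\sd$ is interior, because the entropy has infinite slope at both ends of the segment $\BE$. Put $z^\dagger_i:=\log(\sd_i/\sd_4)$ for $i=1,2,3$. The logit formula gives
\[
\big(a\times\widehat{\so_{\e_k}}\big)_i\big/\e_k=\log\big(\so_{\e_k,i}/\so_{\e_k,4}\big)\longrightarrow z_i^\dagger .
\]
In particular, $a\cdot z^\dagger=0$. Let $z_t:=(a\times\hat\sigma_t)/\e(t)$. By \eqref{E:after} and $\e_{k+1}=\e_k/2$, we have $z_{s_k}\to2z^\dagger$.

Set $Z(z):=1+\sum_{i=1}^3e^{z_i}$, so that $b_{t,4}=1/Z(z_t)$ and $\sd_4=1/Z(z^\dagger)$. The vector $(e^{z_i^\dagger})_i$ is a multiple of $a$. Hence $z^\dagger\ne0$ and $\nabla Z(z^\dagger)\cdot z^\dagger=0$. Strict convexity of $Z$ gives
\[
Z(2z^\dagger)>Z(z^\dagger).
\]
On $[s_k,t_k]$ we have $\dot z=(a\times\hat b)/\e_k-z$. Since $\nabla\log Z(z_t)=\hat b_t$, $\log Z>0$ and $z_i\le\log Z(z)$,
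\[
\frac d{dt}\log Z(z_t)=-\hat b_t\cdot z_t\ge-\log Z(z_t).
\]
Thus $\log Z(z_{s_k+s})\ge e^{-s}\log Z(z_{s_k})$ for $0\le s\le1$. It follows that there are $\tau\in(0,1)$ and $\delta>0$ such that $b_{t,4}\le\sd_4-\delta$ on $[s_k,s_k+\tau]$ for all large $k$. By \eqref{E:integral},
\[
\limsup_k\sigma_{s_k+\tau,4}\le\sd_4-(1-e^{-\tau})\delta .
\]
Since $\sigma_{s_k}\to\sd$, the solution does not converge. \qed

\subsection{Proof of Theorem \ref{T:speeds}}\label{A:speeds}

The integral form of \eqref{E:speeds} is
\begin{equation}\label{E:integral2}
\sigma_t=e^{-rt}\sigma_0+\int_0^tre^{-r(t-s)}b_s\,ds .
\end{equation}
For each type, the right side is an average of points of $\Delta$. Existence and uniqueness follow as in Appendix \ref{A:solutions}, with $L\sup r$ in place of $L$.

Define $g_t$, $m$ and $\Phi$ as before. Inequality \eqref{E:lower} remains valid. Introduce the following functions of the type:
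\[
\phi_t:=g_t\cdot(b_t-\sigma_t)-\e(t)\vv(b_t),\qquad j_t:=e^{-rt}\vv(\sigma_0)+\int_0^tre^{-r(t-s)}\vv(b_s)\,ds .
\]
Then $\Phi=\int\phi\,d\xi$ and $0\le j_t\le\sup\vv$. By Jensen's inequality for each type, $j_t\ge\vv(\sigma_t)$. Optimality of $b_t$ gives $\phi_t\ge-\e(t)\vv(\sigma_t)$. Hence $\phi+\e j\ge0$ almost everywhere, and
\[
\Psi:=\int_\Omega\big(r\phi+(r-1)\e j\big)\,d\xi\ \ge\ \Phi .
\]

Let $\vv^*$ be the convex conjugate of $\vv$ on $\R^n$. The identity $\vv(b)=b\cdot g/\e-\vv^*(g/\e)$ shows that $t\mapsto\vv(b_t)$ is continuous in $L^1$, so $\partial_tj=r(\vv(b)-j)$ in $L^1$. The chain rule of Lemma \ref{L:energy}, applied with the measure $r\,d\xi$, gives for almost every $t$
\[
\frac d{dt}\int_\Omega r\phi\,d\xi=\ip{\dot g}{\dot\sigma}-\int_\Omega\big(r^2\phi+r(r\e+\dot\e)\vv(b)\big)\,d\xi .
\]
Put $J:=\int j\,d\xi$ and
\[
f:=\dot J+J=\int_\Omega\big(r\vv(b)-(r-1)j\big)\,d\xi ,
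\]
a bounded continuous function of time. Collecting terms,
\[
\dot\Psi+\Psi=\ip{\dot g}{\dot\sigma}-\int_\Omega r(r-1)(\phi+\e j)\,d\xi-(\e+\dot\e)f\le-(\e+\dot\e)f .
\]
We have therefore obtained
\begin{equation}\label{E:energy2}
e^T\Phi(T)+\int_0^T\dot mf\,dt\le\Psi(0),\qquad\int_0^Te^tf\,dt=e^TJ(T)-J(0)\ge e^TV(\sigma_T)-J(0).
\end{equation}

(i) For constant $\e$, \eqref{E:energy2} gives $\Phi(T)+\e V(\sigma_T)\le(\Psi(0)+\e J(0))e^{-T}$. On the other hand, \eqref{E:lower}, \eqref{E:nsd} and \eqref{E:strong} give
\[
\Phi(T)+\e V(\sigma_T)\ge\ip{\G(\so_\e)}{\so_\e-\sigma_T}-\e V(\so_\e)+\e V(\sigma_T)\ge\tfrac{\gamma\e}2\|\sigma_T-\so_\e\|^2 .
\]

(ii) Since $f$ is bounded and $\dot m>0$ eventually, \eqref{E:energy2} gives $\Phi(T)\le C(e^{-T}+\e(T))$. By \eqref{E:lower} and Lemma \ref{L:minty}(ii), every weak limit point of $\sigma_T$ lies in $\BE$. Hence $\liminf_TV(\sigma_T)\ge V(\sd)$. By the second part of \eqref{E:energy2}, Lemma \ref{L:weights} applies to $f$ with $\ell=V(\sd)$. As in Step 3 of Appendix \ref{A:suff},
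\[
\frac\gamma2\|b_T-\sd\|^2\le\frac{\Psi(0)}{m(T)}+V(\sd)-\frac1{m(T)}\int_0^T\dot mf\,dt ,
\]
and the right side has upper limit at most $0$. Thus $b_T\to\sd$, and $\sigma_T\to\sd$ by \eqref{E:integral2}.

Finally, suppose that $\Omega_1:=\{r=1\}$ has positive measure. Give every type in $\Omega_1$ the payoff vector $\G_{(1,1,1)}(x)$, where $x$ is the average of $\sigma$ over $\Omega_1$, and give all other types zero payoffs. This game is Lipschitz, satisfies \eqref{E:nsd} with equality, and has the uniform strategy as its selected equilibrium. If $\sigma_0$ is constant on $\Omega_1$, then $\sigma_t$ remains constant on $\Omega_1$ and follows \eqref{E:dyn} for $\G_{(1,1,1)}$ there. Theorem \ref{T:main}(ii) completes the proof. \qed

\end{document}
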